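# Classical Errors-in-Variables with a $K$-Valued Instrument: The Sharp Uniform Order of Identification Is $\tau^{K+2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an instrument with $K\ge2$ values identifies a nonparametric regression whose scalar covariate has a classical measurement error of small scale $\tau$ and unknown distribution. We assume $m\ge K+2$ bounded derivatives on the real line, $m$ bounded error moments, and a rank condition at one point. Uniformly over such models, the regression function is identified up to $O(\tau^{K+2})$ at a point of positive density. Observationally equivalent pairs of models show that this uniform order cannot be improved for any $K$. With bounded conditional outcome variance, the minimax estimation rate is $n^{-m/(2m+1)}+\tau^{K+2}$.

## 1 Introduction

Researchers who face a mismeasured covariate often have only a discrete instrument. Evdokimov and Zeleneev (2024), henceforth EZ, showed that such an instrument is useful even when the covariate is continuous and the regression is nonparametric. If the measurement error has scale $\tau$, two instrument values reduce the bias from $O(\tau^2)$ to $O(\tau^3)$. The bias falls to $O(\tau^4)$ if the error has zero third moment.

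EZ obtain these orders for errors whose distribution may depend on the true covariate. Their Corollary 2 treats classical errors, which are independent of it, and arrives at the same two orders. This paper finds out how far that corollary can be improved.

First, we show that its third moment restriction is unnecessary. With four derivatives and four error moments, the rank condition of EZ already gives $O(\tau^4)$. More generally, $K$ instrument values give $O(\tau^{K+2})$, provided there are $K+2$ derivatives and moments and a Wronskian rank condition holds at one point. The last order comes from a global argument: if it were lost, the density of the covariate could not be integrable. We also give an estimator that attains this order together with the error-free nonparametric rate.

Next, we prove our main result, a matching lower bound for every $K$. One might expect that no such bound exists. Under classical errors each additional order brings only one unknown number, while even a binary instrument supplies an equation at every value of the covariate. Indeed, we show that with a binary instrument and a homoskedastic normal first stage, any order is attainable given enough derivatives and moments.

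Nevertheless, for every small $\tau$ we construct two uniformly smooth models that satisfy the rank condition, generate exactly the same data, and have regression functions a distance of order $\tau^{K+2}$ apart. When $K=2$, this can be done with increasing regression functions, a monotone likelihood ratio instrument, and symmetric errors, one of them normal. Thus a discrete instrument does not in general point identify the regression, even under classical errors.

The small measurement error approximation goes back to Wolter and Fuller (1982) and Chesher (1991). Carroll and Hall (2004) use it nonparametrically when low-order error moments are known. Apart from EZ, the closest work is Evdokimov and Zeleneev (2026). They correct moment conditions for a finite-dimensional parameter to arbitrary order and estimate the correction coefficients under a full-rank Jacobian assumption. We borrow their form of the correction. Our contribution is to determine, in the nonparametric problem, the exact order up to which the corresponding rank property is automatic. The point identification analyses of Schennach (2007) and Hu and Schennach (2008) use continuously distributed instruments, with an additive first stage or completeness conditions. We know of no earlier lower bound on the order of identification in the present model.

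Section 2 gives the identification and estimation results, and Section 3 the lower bounds. All proofs are in the appendices.

## 2 Classical Measurement Errors and a Discrete Instrument

The data are a random sample of $(Y_i,X_i,Z_i)$, where $Z_i\in\{1,\dots,K\}$, $K\geq2$, and $X_i$ measures an unobserved scalar $X_i^*$. The object of interest is
$$\rho(x)\equiv E[Y_i\mid X_i^*=x]$$
at a given point $x_0$. Define
$$f_z(x)\equiv P(Z_i=z)f_{X^*|Z}(x|z),\qquad f\equiv\sum_z f_z,\qquad F\equiv(f_1,\dots,f_K).$$
Let $W\equiv\det(F,F',\dots,F^{(K-1)})$ be the Wronskian. We write $D=d/dx$ and $\|g\|_k=\max_{j\le k}\sup_{x\in\mathbb R}|g^{(j)}(x)|$. Fix an integer $m\ge K+2$ and a constant $L$.

**Assumption CME.** $X_i=X_i^*+\varepsilon_i$ with $\varepsilon_i=\tau\xi_i$. The variable $\xi_i$ is independent of $(Y_i,X_i^*,Z_i)$, $E[\xi_i]=0$, and $E|\xi_i|^m\le L$.

**Assumption 2.1.** $E[Y_i\mid X_i^*,Z_i]=\rho(X_i^*)$ and $E[Y_i^2\mid X_i^*,Z_i]\le L$.

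The first part is the exclusion restriction. The second is needed only for estimation.

**Assumption 2.2.** The functions $\rho,f_1,\dots,f_K$ belong to $C^m(\mathbb R)$, and each has $\|\cdot\|_m\le L$.

**Assumption 2.3.** $f(x_0)\ge1/L$, and $|\rho'(\dot x)W(\dot x)|\ge1/L$ for some $\dot x$ with $|\dot x-x_0|\le L$.

The point $\dot x$ need not be known. For $K=2$ we have $W=f_1f_2\,(f_2'/f_2-f_1'/f_1)$, so this is the rank condition of Corollary 2 of EZ with an explicit constant.

A *model* $\theta$ is a joint distribution of $(Y_i,X_i^*,Z_i,\xi_i)$. Let $\mathcal M=\mathcal M(K,m,L)$ be the set of models satisfying these assumptions, and let $P_{\theta,\tau}$ be the distribution of $(Y_i,X_i,Z_i)$.

Consider the $2\times K$ matrices
$$M(x)\equiv\begin{pmatrix}F(x)\\ \rho(x)F(x)\end{pmatrix},\qquad H(x)\equiv E[M(x-\tau\xi_i)].\tag{1}$$
The matrix $H$ is observable, since its column $z$ is
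$$P(Z_i=z)f_{X|Z}(x|z)\,\big(1,\;E[Y_i\mid X_i=x,Z_i=z]\big)^\top .$$
The matrix $M(x)$ has rank at most one, and we choose the correction of $H$ that best restores this property.

Let $\Delta(A)$ be the vector of $2\times2$ minors of $A$. For an integer $3\le p\le m$ and $\gamma=(\gamma_2,\dots,\gamma_{p-1})$, put $Q_\gamma(t)=\sum_{j=2}^{p-1}\gamma_jt^j$. Given $I=[x_0-T,x_0+T]$ and $\bar\gamma>0$, take
$$\widetilde\gamma\in\arg\min_{|\gamma|\le\bar\gamma}\int_I\big|\Delta\big(H+Q_\gamma(D)H\big)\big|\,dx.\tag{2}$$
Define $\widetilde\rho(x_0)$ as the second row sum of $(H+Q_{\widetilde\gamma}(D)H)(x_0)$ divided by its first row sum, or zero if the latter vanishes.

The estimator $\widehat\rho(x_0)$ is defined in the same way, with $H$ replaced by the matrix $\widehat H$ whose column $z$ is
$$\frac1{nh}\sum_{i=1}^n1\{Z_i=z\}\,(1,Y_i)^\top\,\mathcal K\Big(\frac{x-X_i}h\Big),\qquad h=n^{-1/(2m+1)}.$$
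Here $\mathcal K$ is smooth, compactly supported, integrates to one, and has zero moments of orders $1,\dots,m-1$. Neither construction uses the value of $\tau$.

**Theorem 1.** *Let $m\ge K+2$ and $p=K+2$. There are $T$ and $\bar\gamma$, depending only on $(K,m,L)$, such that, uniformly over $\mathcal M$,*
$$\widetilde\rho(x_0)=\rho(x_0)+O(\tau^{K+2})\quad\text{as }\tau\to0.$$
*If $\tau=\tau_n\to0$, then, also uniformly over $\mathcal M$,*
$$\widehat\rho(x_0)-\rho(x_0)=O_p\big(n^{-\frac m{2m+1}}+\tau_n^{K+2}\big).$$

To see the idea, take $K=2$ and put $G=\rho'W$. Expanding (1) gives
$$\det H(x)=E[\varepsilon_i^2]\,G(x)-\tfrac12E[\varepsilon_i^3]\,G'(x)+O(\tau^4).$$
The two moments can be separated unless $G'$ is a multiple of $G$. In that case $G$ is an exponential function. This is impossible, because $G(\dot x)\neq0$ and $|G|$ is bounded by a multiple of the density $f$.

As an illustration, let $K=2$, $m=4$ and $\tau_n=n^{-1/9}$, and allow the error to be skewed. Lemma 3 of EZ, which also covers non-classical errors, guarantees the rate $n^{-1/3}$. Theorem 1 gives $n^{-4/9}$, the optimal rate when $X_i^*$ is observed (Stone, 1980).

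For particular models the same procedure does much better.

**Proposition 2.** *Fix a model in $\mathcal M(2,m,L)$ in which $X_i^*\mid Z_i=z\sim N(\mu_z,\sigma^2)$ with $\mu_1\ne\mu_2$. Take $p=m$. For suitable $T$ and $\bar\gamma$, which may depend on the model, both conclusions of Theorem 1 hold at this model with $K+2$ replaced by $m$.*

## 3 Lower Bounds

Proposition 2 suggests that the order in Theorem 1 might increase with smoothness. It does not, however large $m$ is.

**Theorem 3.** *For every $K\ge2$ and $m\ge K+2$ there are $L,c,\tau_0>0$ with the following property. For each $\tau\in(0,\tau_0]$ there are $\theta,\bar\theta\in\mathcal M(K,m,L)$, with regression functions $\rho$ and $\bar\rho$, such that*
$$P_{\theta,\tau}=P_{\bar\theta,\tau}\qquad\text{and}\qquad|\rho(x_0)-\bar\rho(x_0)|\ge c\,\tau^{K+2}.$$
*In both models $Y_i$ is binary, the regression function is strictly increasing, and Assumption 2.3 holds with $\dot x=x_0$. The densities of $\xi_i$ are bounded and have exponentially decaying tails, uniformly in $\tau$.*

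Hence every functional of the distribution of the data has worst-case error at least $c\tau^{K+2}/2$, even if $\tau$ is known. Since $Y_i$ is binary, $Y_i$, $X_i$ and $Z_i$ are mutually independent given $X_i^*$ in both models. Strengthening the exclusion restriction to full conditional independence therefore does not remove the bound.

The proof looks for a polynomial $Q$ of degree $K+2$ such that $M$ and $(1+\delta Q(D))M$ both have rank one, with $\delta\asymp\tau^{K+2}$. The operator $1+\delta Q(D)$ can then be attached either to the error density or to the latent matrix without changing the data.

To first order in $\delta$, this requires a linear differential equation of order $K$ to have $K-1$ independent solutions that decay at both ends of the line. They become the derivatives of the probabilities $P(Z_i=z\mid X_i^*=x)$. We produce them by placing a small periodic ripple in one tail of the density of $X_i^*$. Changing the stability of a linear system by periodic coefficients is the classical idea of parametric resonance and vibrational control (e.g., Meerkov, 1980).

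This construction has an oscillating first stage and allows asymmetric errors. For a binary instrument neither feature is needed.

**Theorem 4.** *For $K=2$, the models in Theorem 3 can be chosen to have two further properties:*

*(i) in both, $\rho'(x)W(x)\ne0$ for every $x\in\mathbb R$, so the instrument has a strictly monotone likelihood ratio;*

*(ii) in both, $\xi_i$ is symmetric, and under $\bar\theta$ it is standard normal.*

Theorems 1 and 4 settle Corollary 2 of EZ in the uniform sense when $m\ge4$. Its order $\tau^3$ can be raised to $\tau^4$, and its order $\tau^4$ cannot be raised. We also obtain optimality of $\widehat\rho$.

**Corollary 5.** *Let $K\geq2$ and $m\ge K+2$, and let $L$ be sufficiently large. There is $c>0$ such that, for every sequence $\tau_n\to0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\rho}\ \sup_{\theta\in\mathcal M}\ P^n_{\theta,\tau_n}\Big(|\check\rho-\rho(x_0)|\ge c\big(n^{-\frac m{2m+1}}+\tau_n^{K+2}\big)\Big)\ge\frac14,$$
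*where the infimum is over all estimators.*

**Remark 1.** The models in Theorems 3 and 4 vary with $\tau$ inside a fixed class, as is usual for minimax bounds. The theorems limit uniform guarantees. They do not exclude a higher order at an individual model, as Proposition 2 shows. We make no sharpness claim for $K\ge3$ when errors are required to be symmetric.

## A Proofs

Throughout, $C$ and $c$ are positive constants that may change between occurrences.

### A.1 Proof of Theorem 1

Write $\Delta(A+A')=\Delta(A)+\langle A,A'\rangle+\Delta(A')$, where $\langle\cdot,\cdot\rangle$ is bilinear. For a polynomial $Q$, let $[Q,\rho]g=Q(D)(\rho g)-\rho\,Q(D)g$ and $A_Q=\langle M,Q(D)M\rangle$. The entries of $A_Q$ are
$$f_z\,[Q,\rho]f_{z'}-f_{z'}\,[Q,\rho]f_z,\qquad z<z'.\tag{A.1}$$

#### A.1.1 Auxiliary lemmas

**Lemma A.1.** *Let $\rho$ and the $f_z$ be bounded with $K+1$ bounded continuous derivatives. Let the $f_z$ be nonnegative and integrable, and suppose $\rho'W\not\equiv0$. Then $A_Q\not\equiv0$ for every real polynomial $Q$ of degree $J\in\{2,\dots,K+1\}$.*

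*Proof.* Normalize $Q(t)=t^J+at^{J-1}+\cdots$ and suppose $A_Q\equiv0$. On the nonempty open set $O=\{\rho'W\ne0\}$, the vectors $F,\dots,F^{(K-1)}$ are linearly independent. By (A.1), $[Q,\rho]F$ is a multiple of $F$ at each point of $O$. Leibniz's rule gives
$$[Q,\rho]F=J\rho'F^{(J-1)}+\Big\{\tbinom J2\rho''+(J-1)a\rho'\Big\}F^{(J-2)}+\cdots,$$
where the omitted terms involve lower derivatives of $F$. If $J\le K$, this contradicts linear independence.

If $J=K+1$, the identity $\det(F,\dots,F^{(K-2)},[Q,\rho]F)=0$ reads
$$(K+1)\rho'W'+\Big\{\tfrac{K(K+1)}2\rho''+Ka\rho'\Big\}W=0.$$
On a component of $O$ it follows that
$$W^2|\rho'|^K=Ce^{-2Kax/(K+1)}.$$
The left side vanishes at any finite endpoint of the component and the right side does not, so the component is $\mathbb R$. But expanding $W$ along $F$ gives $W^2|\rho'|^K\le Cf$. Since $f$ is integrable, this is a contradiction. ∎

**Lemma A.2.** *Let $3\le p\le m$. Suppose a model in $\mathcal M$ satisfies, for some $\kappa>0$,*
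$$\int_I|A_{Q_t}|\,dx\ge\kappa|t|\qquad\text{for all }t\in\mathbb R^{p-2}.\tag{A.2}$$
*There is $\bar\gamma>0$, depending only on $(K,m,L,T,\kappa)$, such that $\widetilde\rho(x_0)-\rho(x_0)=O(\tau^p)$ and $\widehat\rho(x_0)-\rho(x_0)=O_p(h^m+\tau^p)$ as $\tau\to0$ and $n\to\infty$, uniformly over such models.*

*Proof.* Let $a_i=E[(-\xi)^i]/i!$, so that $a_0=1$ and $a_1=0$. Let $1+\sum_{j=2}^{p-1}b_jt^j$ be the reciprocal of $\sum_{i<p}a_it^i$ modulo $t^p$, and set $\gamma_j^*=b_j\tau^j$. For $j<p$, Taylor's theorem gives
$$\tau^jH^{(j)}=\sum_{i<p-j}a_i\tau^{i+j}M^{(i+j)}+O(\tau^p)$$
uniformly in $x$. Therefore $H+Q_{\gamma^*}(D)H=M+O(\tau^p)$. Also $H^{(j)}=M^{(j)}+O(\tau)$ for $j<p$.

For $j<m$, the bias of $\widehat H^{(j)}(x)$ is $O(h^{m-j})$. Its variance is $O(n^{-1}h^{-2j-1})=O(h^{2(m-j)})$. Both bounds are uniform in $x$.

Put $\widehat M_\gamma=\widehat H+Q_\gamma(D)\widehat H$ and $\|A\|_*=\|A\|_{L^2(I)}+|A(x_0)|$. Since $\tau^jh^{m-j}\le\tau^m+h^m$,
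$$e_0\equiv\|\widehat M_{\gamma^*}-M\|_*=O_p(h^m+\tau^p),\qquad e_1\equiv\max_{j<p}\|\widehat H^{(j)}-M^{(j)}\|_*=O_p(h+\tau).$$
For $t=\gamma-\gamma^*$,
$$\Delta(\widehat M_\gamma)-\Delta(\widehat M_{\gamma^*})=\langle\widehat M_{\gamma^*},Q_t(D)\widehat H\rangle+\Delta(Q_t(D)\widehat H).\tag{A.3}$$
When $e_0,e_1\le1$, the Cauchy–Schwarz inequality shows that the right side is within $C_1(e_0+e_1+|t|)|t|$ of $A_{Q_t}$ in $L^1(I)$.

Take $\bar\gamma=\kappa/(8C_1)$. With probability tending to one, $|\gamma^*|\le\bar\gamma$ and $C_1(e_0+e_1)\le\kappa/4$. The $L^1(I)$ norm of (A.3) is then at least $\kappa|t|/2$ for all $|\gamma|\le\bar\gamma$. At the minimizer $\widehat\gamma$, this norm is at most $2\|\Delta(\widehat M_{\gamma^*})\|_{L^1(I)}\le Ce_0$, because $\Delta(M)=0$.

Hence $|\widehat\gamma-\gamma^*|\le Ce_0$ and $|\widehat M_{\widehat\gamma}(x_0)-M(x_0)|\le Ce_0$. As $f(x_0)\ge1/L$, the claim for $\widehat\rho$ follows. For $\widetilde\rho$, repeat the argument with $H$ in place of $\widehat H$. ∎

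#### A.1.2 Proof of the main result

By Lemma A.2, it suffices to show that (A.2) holds with $p=K+2$ and the same $(T,\kappa)$ throughout $\mathcal M$. Suppose not. Then for each integer $j$ there are a model in $\mathcal M$ and a unit vector $t$ with $\int_{|x-x_0|\le j}|A_{Q_t}|\le1/j$.

By the Arzelà–Ascoli theorem, along a subsequence $\rho$ and $F$ converge in $C^{K+1}$ on compact sets, and $t$ and $\dot x$ converge. The limiting $f_z$ are integrable by Fatou's lemma. In the limit, $|\rho'W|(\dot x)\ge1/L$, $|t|=1$ and $A_{Q_t}\equiv0$. This contradicts Lemma A.1. ∎

### A.2 Proof of Proposition 2

Finitely many continuous functions that are linearly independent on $\mathbb R$ are independent on some compact interval. By Lemma A.2, it therefore suffices to exclude $A_Q\equiv0$ for $2\le\deg Q\le m-1$.

After an affine change of variable, $f_1\propto e^{-x^2/2}$ and $f_2\propto e^{bx}f_1$ with $b\ne0$. By (A.1), $A_Q\equiv0$ means $[R,\rho]f_1=0$, where $R(t)=Q(t+b)-Q(t)$ has degree $d\ge1$. If $d=1$, this gives $\rho'\equiv0$, contrary to Assumption 2.3.

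If $d\geq2$, it is a nonsingular linear equation for $\rho'$. As $x\to+\infty$, it has the form
$$\sum_{j=1}^d\tbinom dj(-x)^{d-j}(1+o(1))\rho^{(j)}=0.$$
Put $v_j=x^{-j}\rho^{(j)}$ for $1\le j<d$, and $s=x^2/2$. Then $dv/ds=(\Lambda+o(1))v$, where $\Lambda$ is the companion matrix of $\{(t-1)^d-(-1)^d\}/t$. Its eigenvalues are $1-\zeta$ with $\zeta^d=1$ and $\zeta\ne1$, and they all have positive real part.

By Lyapunov's equation, some positive definite quadratic form in $v$ is nondecreasing for large $s$. Assumption 2.2 gives $v\to0$, so $v=0$ for large $s$. Uniqueness for the initial value problem again yields $\rho'\equiv0$. ∎

### A.3 Proof of Theorem 3

Let $\mathcal C$ be the set of smooth functions that are bounded together with each derivative. Call a positive function $g$ *regular* if $g'/g\in\mathcal C$. Then $g^{(j)}/g\in\mathcal C$ for all $j$, and $g\in\mathcal C$ if $g$ is integrable.

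Let $Q$ be a real monic polynomial of degree $J=K+2$ with $Q(0)=Q'(0)=0$. Let $f$ and $u=\rho'$ be regular. Define
$$c_j=\frac{Q^{(j)}(D)f}{j!\,f}\in\mathcal C,\qquad Bg=\sum_{j=1}^Jc_jg^{(j)},$$
so that $Q(D)(gf)=f\,(c_0g+Bg)$. Define also
$$\Gamma(\rho,\pi)=B(\rho\pi)-\rho B\pi-\pi B\rho=\sum_{i,j\ge1,\ i+j\le J}\tbinom{i+j}i\,c_{i+j}\,\rho^{(i)}\pi^{(j)}.$$
With $y=\pi'$, we can write
$$\Gamma(\rho,\pi)=Ju\,\mathcal Ly,\qquad B\pi=D\mathcal Ly+\mathcal Ny.$$
Here $\mathcal L$ is a monic differential operator of order $K$, and $\mathcal N$ has order at most $K$. Their coefficients are in $\mathcal C$. They are polynomials in the coefficients of $Q$ and the ratios $f^{(j)}/f$ and $u^{(j)}/u$.

The equation we must solve is $(1+\delta c_0)\Gamma(\rho,\pi)=\delta\,B\rho\,B\pi$. Equivalently,
$$\mathcal Ly=\delta\beta\,(D\mathcal Ly+\mathcal Ny),\qquad\beta=\frac{B\rho}{Ju\,(1+\delta c_0)}.\tag{A.4}$$
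This equation is linear in $y$. Each norm $\|\beta\|_k$ is bounded uniformly for small $\delta$.

#### A.3.1 Auxiliary lemmas

**Lemma A.3.** *Fix a regular density $f$ and a function $\rho$ with values in $[1/4,3/4]$ and regular derivative. Suppose that for all small $\delta>0$ there are $Q$ as above and functions $\pi_1,\dots,\pi_K$ summing to one, such that each $\pi_z'$ solves (A.4). Suppose also that, uniformly in $\delta$:*

*(a) the coefficients of $Q$ and the norms $\|\pi_z\|_{m+J}$ are bounded, and $\pi_z\ge c$;*

*(b) $B\rho(x_0)$ and the Wronskian of $\pi_1',\dots,\pi_{K-1}'$ at $x_0$ are bounded away from zero.*

*Then the conclusion of Theorem 3 holds. If $K=2$ and $Q$ is even, Theorem 4(ii) can be satisfied as well.*

*Proof.* Put $\mathcal P=1+\delta Q(D)$ and
$$f_z=\pi_zf,\qquad\bar f_z=\mathcal Pf_z=f\,\{(1+\delta c_0)\pi_z+\delta B\pi_z\},\qquad\bar\rho=\rho+\frac{\delta B\rho}{1+\delta c_0}.$$
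For small $\delta$, the $\bar f_z$ are positive, and $\int\bar f_z=\int f_z$. Since $B\rho/u\in\mathcal C$, we have $0<\bar\rho<1$ and $\bar\rho'=u\,(1+O(\delta))>0$. Direct multiplication gives
$$\mathcal P(\rho f_z)-\bar\rho\bar f_z=\delta f\Big\{\Gamma(\rho,\pi_z)-\frac{\delta\,B\rho\,B\pi_z}{1+\delta c_0}\Big\}=0.$$
Thus the latent matrices in (1) satisfy $\bar M=\mathcal PM$.

Let $\phi$ be the logistic density, for which $|\phi^{(j)}|\le C_j\phi$. Take $\delta=c_*\tau^J$ with a small constant $c_*$. For $\tau\le1$, the function $\phi+\delta Q(D/\tau)\phi$ lies between $\phi/2$ and $3\phi/2$. It has integral one and mean zero, because $Q(0)=Q'(0)=0$.

Let $\theta$ consist of $(\rho,f_z)$ and this density for $\xi_i$. Let $\bar\theta$ consist of $(\bar\rho,\bar f_z)$ and $\phi$. In each model, $Y_i$ given $(X_i^*,Z_i)$ is Bernoulli with mean equal to the regression function. With $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$,
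$$H=(\mathcal P\phi_\tau)*M=\phi_\tau*(\mathcal PM)=\phi_\tau*\bar M=\bar H.$$
For a binary outcome, $H$ determines the distribution of the data, so $P_{\theta,\tau}=P_{\bar\theta,\tau}$.

The Wronskian $W$ equals $\pm f^K$ times the Wronskian of $\pi_1',\dots,\pi_{K-1}'$. The barred functions differ from the unbarred ones by $O(\delta)$ in $\|\cdot\|_m$. Hence both models lie in $\mathcal M$ for a fixed $L$, with $\dot x=x_0$. By (b), $|\bar\rho(x_0)-\rho(x_0)|\ge c\delta$.

Finally, if $Q(t)=t^4+at^2$, take instead the standard normal density $\phi$ and $\delta=\tau^4/10$. The density of $\xi_i$ under $\theta$ becomes
$$\phi(v)\Big\{1+\tfrac1{10}\big[v^4-6v^2+3+a\tau^2(v^2-1)\big]\Big\}.$$
It is symmetric. It is positive for small $\tau$, since the square bracket is then at least $-7$. ∎

In (A.4) the small parameter multiplies the highest derivative, and $\beta$ may change sign. The next lemma handles this. Let $\|g\|_{k,\sigma}=\max_{j\le k}\sup_xe^{\sigma|x|}|g^{(j)}(x)|$, and let $\mathcal X_{k,\sigma}$ be the corresponding Banach space of $C^k$ functions.

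**Lemma A.4.** *Fix $k\ge1$, $\sigma\ge0$ and a bound on $\|\beta\|_{k+1}$. For all small $\delta>0$ there is a linear operator $\mathcal T$, defined on bounded continuous functions, such that*
$$\|\mathcal Tg\|_0\le\|g\|_0,\qquad\|\mathcal Tg\|_{k,\sigma}\le C\|g\|_{k,\sigma},$$
*with $C$ independent of $\delta$ and $\beta$. Moreover, $(1-\delta\beta D)\mathcal Tg=\mathcal T(1-\delta\beta D)g=g$ for $g\in\mathcal X_{1,0}$.*

*Proof.* Let $\Phi_t$ be the flow of $dx/dt=\beta(x)$, and set
$$\mathcal Tg(x)=\int_0^\infty e^{-s}g(\Phi_{\delta s}(x))\,ds.$$
The first bound is immediate. We have $|\Phi_t(x)-x|\le Ct$. By Gronwall's inequality, the $x$-derivatives of $\Phi_t$ of orders $1,\dots,k$ are bounded by $Ce^{Ct}$. Hence $\|g\circ\Phi_t\|_{k,\sigma}\le Ce^{Ct}\|g\|_{k,\sigma}$, which gives the second bound for small $\delta$. The identities follow by integrating by parts in $s$, using
$$\partial_s\,g(\Phi_{\delta s}(x))=\delta(\beta g')(\Phi_{\delta s}(x))=\delta\beta(x)\,\partial_x\,g(\Phi_{\delta s}(x)).\qquad∎$$

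We use Floquet's theorem (Coddington and Levinson, 1955, Chapter 3). A linear system with continuous periodic coefficients has a fundamental matrix $S(x)e^{\Lambda x}$, with $S$ periodic and invertible. The eigenvalues of $\Lambda$ are its *exponents*. The eigenvalues of translation by one period, acting on solutions, are its *multipliers*. A multiplier lies inside the unit circle exactly when the corresponding exponent has negative real part. Both are counted with algebraic multiplicity.

**Lemma A.5.** *For every $K\ge2$ there are a real monic polynomial $U$ of degree $K$, with all roots in $\{\operatorname{Re}t\ge0\}$, and a smooth positive periodic function $f_*$, with the following property. For $R(t)=tU(t)$, the equation*
$$R(D)g=Vg,\qquad V=R(D)f_*/f_*,\tag{A.5}$$
*has $K-1$ multipliers strictly inside the unit circle, one strictly outside it, and one equal to $1$.*

This lemma is proved in Appendix B.

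#### A.3.2 Proof of the main result

**1. The design.** Take $U$ and $f_*$ from Lemma A.5. For small $\mu,\lambda>0$, define $Q$ by $Q(0)=0$ and $Q'(t)=Jt\,U(t-\mu)$. Choose smooth positive $f$ and $u$ with
$$f\propto e^{\lambda x},\ \ u\propto e^{\lambda x}\quad(x\le0),\qquad\qquad f\propto f_*e^{-\lambda x},\ \ u\propto e^{-\lambda x}\quad(x\ge1).$$
Both are regular and integrable. Normalize $\int f=1$ and $\int u=1/2$, and put $\rho(x)=1/4+\int_{-\infty}^xu$.

On $[1,\infty)$, the coefficients of $\mathcal L$ are periodic and depend continuously on $(\mu,\lambda)$. At $\mu=\lambda=0$ they are those obtained from $\rho(x)=x$ and $f=f_*$. In that case the identity $Q(D)(xg)=xQ(D)g+Q'(D)g$ gives
$$f_*\,\mathcal L\pi'=R(D)(\pi f_*)-\pi R(D)f_*.$$
So $g\mapsto(g/f_*)'$ maps the solutions of (A.5) onto those of $\mathcal Ly=0$. This map commutes with translation by a period, and its kernel is spanned by $f_*$. Thus $\mathcal L$ has $K-1$ multipliers inside the unit circle and one outside. By continuity, this persists for all small $(\mu,\lambda)$.

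On $(-\infty,0]$, the coefficients of $\mathcal L$ are constant. At $\lambda=0$ the same calculation gives $\mathcal L=U(D-\mu)$, whose characteristic roots have real part at least $\mu$.

Fix a small $\mu>0$. Then fix $\lambda>0$ so small that these roots still have positive real part and that $Q(2\lambda)\ne Q(\lambda)$. For $x<0$ we then have
$$B\rho=u\,\frac{Q(2\lambda)-Q(\lambda)}\lambda\ne0.\tag{A.6}$$

**2. Solutions for $\delta=0$.** Choose $\sigma>0$ so that all roots on the left have real part greater than $\sigma$, and the $K-1$ stable exponents on the right have real part less than $-\sigma$. Put $k=m+2$.

Every solution of $\mathcal Ly=0$ decays at $-\infty$, and a subspace of dimension $K-1$ decays at $+\infty$. Hence there are linearly independent real solutions $y_1^0,\dots,y_{K-1}^0\in\mathcal X_{k+K,\sigma}$. On $(-\infty,0)$ they are analytic and, by uniqueness, still independent. Their Wronskian is therefore nonzero at some $x_*<0$.

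The operator $\mathcal L$ also has a bounded right inverse $\mathcal G:\mathcal X_{k,\sigma}\to\mathcal X_{k+K,\sigma}$. To construct it, write $\mathcal Ly=g$ as a first-order system with forcing $\mathbf g=(0,\dots,0,g)^\top$. On $[1,\infty)$, let $\Psi$ be a real fundamental matrix and $\Pi$ the spectral projection for the stable multipliers. Take the solution
$$\int_1^x\Psi(x)\Pi\Psi(s)^{-1}\mathbf g(s)\,ds-\int_x^\infty\Psi(x)(1-\Pi)\Psi(s)^{-1}\mathbf g(s)\,ds.$$
By Floquet's theorem it is bounded by $Ce^{-\sigma x}\|g\|_{0,\sigma}$.

Continue this solution to $x<1$ by solving the initial value problem. All roots on the left have real part greater than $\sigma$, so variation of constants gives the bound $Ce^{-\sigma|x|}\|g\|_{0,\sigma}$ there too. Differentiating the equation bounds the higher derivatives.

**3. Exact solutions for $\delta>0$.** For $z<K$, the function $y_z=y_z^0+\mathcal Gg_z$ satisfies $\mathcal Ly_z=g_z$. By Lemma A.4, it solves (A.4) if
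$$g_z=\delta\,\mathcal T\big[\beta\,\mathcal N(y_z^0+\mathcal Gg_z)\big].$$
Since $\mathcal N$ has order at most $K$, the operator $\mathcal T\beta\mathcal N\mathcal G$ is bounded on $\mathcal X_{k,\sigma}$ uniformly in small $\delta$. A Neumann series gives a solution with $\|y_z-y_z^0\|_{k+K,\sigma}=O(\delta)$.

Set $\pi_z(x)=1/K+c\int_0^xy_z$ for $z<K$, and $\pi_K=1-\sum_{z<K}\pi_z$. For a small fixed $c$, every $\pi_z$ exceeds $1/(2K)$. By linearity, $\pi_K'$ solves (A.4) as well.

Translate the construction so that $x_*$ becomes $x_0$. Condition (a) of Lemma A.3 holds by the bounds just obtained. Condition (b) follows from (A.6) and the choice of $x_*$. ∎

### A.4 Proof of Theorem 4

**1. The design.** Let $\chi$ solve
$$\chi''=\big(\tfrac1{16}+3\operatorname{sech}^2x\big)\chi,\qquad\chi(0)=1,\quad\chi'(0)=0.$$
This function is even, positive and convex. Its logarithmic derivative $\ell$ is positive for $x>0$ and satisfies $\ell'=\frac1{16}+3\operatorname{sech}^2x-\ell^2$. Hence $\ell$ is bounded and tends to $\pm1/4$ at $\pm\infty$. By the same equation, its derivatives are bounded and tend to zero.

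Take
$$u\propto\chi^{-2},\qquad f\propto\chi^2\operatorname{sech}x,\qquad Q(t)=t^4+\big(2\alpha-\tfrac{25}4\big)t^2,$$
where $\alpha$ will be chosen below. Normalize $f$, $u$ and $\rho$ as in Section A.3.2. Both $u'/u=-2\ell$ and $f'/f=2\ell-\tanh x$ tend to $\mp1/2$ at $\pm\infty$. So $u$ and $f$ are regular and decay exponentially.

At $\alpha=0$, as $x\to+\infty$,
$$\frac{B\rho}u\to\frac{Q(-1)-Q(-1/2)}{-1/2}=\frac{15}2.$$
Fix a point $x_*$ at which $B\rho\ne0$ when $\alpha=0$.

The definition of $\mathcal L$ gives
$$\mathcal Ly=y''+\Big(3\frac{f'}f+\frac32\frac{u'}u\Big)y'+\Big(3\frac{f''}f+3\frac{f'u'}{fu}+\frac{u''}u-\frac{25}8+\alpha\Big)y.$$
Since $fu\propto\operatorname{sech}x$ and $u''/u-\frac32(u'/u)^2=-2\chi''/\chi$,
$$\frac{\mathcal Lu}u=3\frac{(fu)''}{fu}+2\frac{\chi''}\chi-\frac{25}8+\alpha=\alpha.$$
Thus $y=u$ is a positive solution of (A.4) when $\delta=\alpha=0$.

**2. A positive solution for $\delta>0$.** Write $y=u\exp\int_0^xr$ and $b=\ell+3\tanh x$. Then
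$$\mathcal Ly/y=g+r^2,\qquad g\equiv r'-br+\alpha.$$
We use $g$ as the unknown. Let $w=\operatorname{sech}^3x/\chi$, so that $w'/w=-b$. Given $g$, define
$$\alpha=\frac{\int gw}{\int w},\qquad r(x)=\frac1{w(x)}\int_{-\infty}^x(g-\alpha)w=-\frac1{w(x)}\int_x^\infty(g-\alpha)w.$$
These are linear in $g$ and satisfy $r'-br+\alpha=g$. The function $w$ is even, and $w(s)/w(x)\le8e^{-3(s-x)}$ for $s\ge x\ge0$. Consequently,
$$|\alpha|\le\|g\|_0,\qquad\|r\|_{j+1}\le C_j\|g\|_j\quad(j\ge0).\tag{A.7}$$

Now $B\pi/y$ equals $r''$ plus a polynomial in $(r,r',\alpha)$ with coefficients in $\mathcal C$, and $r''=g'+(br)'$. Dividing (A.4) by $y$ therefore gives
$$(1-\delta\beta_\alpha D)g=-r^2+\delta\beta_\alpha N(r,r',\alpha)\equiv\mathcal E(g),\tag{A.8}$$
where $N$ is another such polynomial. For $|\alpha|\le1$ and small $\delta$, the function $\beta_\alpha$ is uniformly bounded and Lipschitz in $\alpha$ in each norm $\|\cdot\|_j$.

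Let $\mathcal S(g)=\mathcal T\mathcal E(g)$, with $\mathcal T$ formed from $\beta_{\alpha(g)}$, and put $k=m+5$. Lemma A.4 and (A.7) give $\|\mathcal S(g)\|_k\le C_2(\|g\|_k^2+\delta)$ whenever $\|g\|_k\le1$. For small $\delta$, the map $\mathcal S$ thus preserves the ball $\|g\|_k\le2C_2\delta$.

For $g_1,g_2$ in this ball,
$$(1-\delta\beta_{\alpha_1}D)(\mathcal Sg_1-\mathcal Sg_2)=\mathcal E(g_1)-\mathcal E(g_2)+\delta(\beta_{\alpha_1}-\beta_{\alpha_2})(\mathcal Sg_2)'.$$
By (A.7) with $j=0$, the right side has supremum norm at most $C\delta\|g_1-g_2\|_0$. Lemma A.4 then shows that $\mathcal S$ is a contraction in $\|\cdot\|_0$.

The iterates of $\mathcal S$ starting from zero converge uniformly and are bounded in $\|\cdot\|_k$. By interpolation they converge in $\|\cdot\|_{k-1}$. The limit solves (A.8), with $|\alpha|+\|r\|_{m+5}=O(\delta)$.

**3. Conclusion.** We have $y\ge ue^{-C\delta|x|}$ and $|y^{(j)}|\le Cy\le Ce^{-|x|/4}$ for $j\le m+4$. Put $\pi_1=1/2+c\int_0^xy$ with a small fixed $c$, and $\pi_2=1-\pi_1$. Translate $x_*$ to $x_0$. Lemma A.3 applies, and it gives (ii) because $Q$ is even.

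In the first model, $\pi_1'=cy>0$. In the second,
$$P(Z_i=1\mid X_i^*=x)=\pi_1+\frac{\delta B\pi_1}{1+\delta c_0},$$
which has derivative $cy\,(1+O(\delta))>0$. Both regression functions have positive derivatives, so (i) follows. ∎

### A.5 Proof of Corollary 5

It suffices to bound each of the two terms separately and use the larger. By Theorem 3, every estimator has error at least $c\tau_n^{K+2}/2$ with probability at least $1/2$ under one of two models.

For the other term, take the $\delta=0$ model of Section A.3.2 with logistic errors. Compare $\rho$ with $\rho+ch^m\psi((\cdot-x_0)/h)$, where $\psi$ is smooth and compactly supported with $\psi(0)=1$. For large $L$ and $n$, both models are in $\mathcal M$.

Even if $X_i^*$ is observed, the Kullback–Leibler divergence between the two samples is at most $Cc^2nh^{2m+1}=Cc^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then has error at least $ch^m/2$ with probability at least $1/4$ under one of them. ∎

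## B Construction of the Periodic Density

This appendix proves Lemma A.5. Let $N=\lfloor K/2\rfloor$ and $\omega_j=5^j$ for $j=1,\dots,N$. The $\omega_j$ are odd. The numbers $\omega_j+\omega_l$ $(j\le l)$ and $\omega_l-\omega_j$ $(j<l)$ are positive and even. They are distinct, since base-5 expansions with digits in $\{-2,\dots,2\}$ are unique.

In both cases below we choose a real trigonometric polynomial $V_1$ whose frequencies $\nu$ satisfy $R(i\nu)\ne0$. We solve $R(D)\psi=V_1$ frequency by frequency and put $f_*=1+\eta\psi$ for small $\eta>0$. Then $f_*>0$ and
$$V=\eta V_1-\eta^2\psi V_1+O(\eta^3).\tag{B.1}$$
The periodic function $f_*$ solves (A.5), so $1$ is a multiplier. It remains to find $K-1$ multipliers inside the unit circle and one outside.

### B.1 Even $K$

Take $U(t)=\prod_{j=1}^N(t^2+\omega_j^2)$. The roots of $R$ are simple, and $a_j\equiv R'(i\omega_j)=R'(-i\omega_j)$ is real and nonzero. Let $V_1=\sum_\nu2d_\nu\cos\nu x$, summed over the even numbers listed above, and put $d_\nu=0$ for all other $\nu\ge0$.

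By variation of constants, solutions of (A.5) have the form $g=\sum_tz_t(x)e^{tx}$, summed over the roots of $R$, where $z_t'=e^{-tx}Vg/R'(t)$. Since $e^{2\pi t}=1$ for every root, translation by $2\pi$ has the matrix
$$\mathrm{Id}+2\pi\eta\Lambda+O(\eta^2),\qquad\Lambda_{tt'}=d_{|t-t'|}/R'(t).\tag{B.2}$$

The row and column of $\Lambda$ indexed by $t=0$ vanish. The remaining coordinates split into vectors that are even and odd under $t\mapsto-t$. With $A=\operatorname{diag}(a_j)$, the matrix $\Lambda$ acts on these two subspaces as $A^{-1}S^+$ and $A^{-1}S^-$, where
$$S^\pm_{jl}=d_{|\omega_j-\omega_l|}\pm d_{\omega_j+\omega_l}.$$
Because the frequencies are distinct, the $d_\nu$ can be chosen to produce any real symmetric matrices $S^\pm$ with $S^+_{jj}+S^-_{jj}=0$ for all $j$.

Choose real vectors $v$ and $w$ with $v_j^2-w_j^2=2a_j$, and take
$$S^+=vv^\top-A,\qquad S^-=-ww^\top-A.$$
The two blocks together have the eigenvalue $-1$ repeated $K-2$ times. Their other two eigenvalues are
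$$-1+\sum_jv_j^2/a_j\qquad\text{and}\qquad-1-\sum_jw_j^2/a_j.$$
Adding the same large constant to $v_1^2$ and $w_1^2$ gives these two numbers opposite signs.

Then $\Lambda$ has $K-1$ negative eigenvalues and one positive eigenvalue. By (B.2), the multipliers are $1+2\pi\eta(\lambda+o(1))$, with $\lambda$ ranging over the eigenvalues of $\Lambda$. This proves the claim for small $\eta$.

### B.2 Odd $K$

Take $U(t)=(t-1)\prod_{j=1}^N(t^2+\omega_j^2)$. We will move the $K-1$ exponents $\pm i\omega_j$ into the left half-plane at second order in $\eta$.

Put $b_0=1/R'(0)$ and $b_j=1/R'(i\omega_j)$. The number $b_0$ is real and nonzero. Since $R'(i\omega_j)$ is a nonzero real multiple of $i\omega_j-1$, we have $\operatorname{Im}b_j\ne0$. The residues of $1/R$ sum to zero, so
$$b_0+2\sum_{j=1}^N\operatorname{Re}b_j=-1/R'(1)\ne0.$$
Consider the linear system
$$b_0s_l\operatorname{Im}b_l+2\operatorname{Re}b_l\sum_{j=1}^Ns_j\operatorname{Im}b_j=1,\qquad l=1,\dots,N.\tag{B.3}$$
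In the unknowns $s_j\operatorname{Im}b_j$, its determinant is $b_0^{N-1}(b_0+2\sum_j\operatorname{Re}b_j)\ne0$. It therefore has a real solution $s_1,\dots,s_N$.

Let $\vartheta>0$ be small and irrational. Choose $\nu_j\in\vartheta\mathbb Z$ with $|\nu_j-\omega_j|<\vartheta$ and $s_j(\nu_j-\omega_j)\ge0$. Put
$$h_j=\sqrt{s_j(\nu_j-\omega_j)},\qquad V_1=\sum_j2h_j\cos\nu_jx.$$
The $\nu_j$ are distinct, positive and irrational, so no denominator below vanishes. The period is $2\pi/\vartheta$. At $\eta=0$ the multipliers are $e^{2\pi t/\vartheta}$, with $t$ ranging over the roots of $R$, and they are distinct.

Fix $t=i\omega_l$. Since its multiplier is simple, (A.5) has a solution that is analytic in $\eta$ and has the form
$$e^{(t+\eta t_1+\eta^2t_2+\cdots)x}\,(1+\eta g_1+\eta^2g_2+\cdots),$$
where the $g_j$ are periodic with mean zero. Substitute this and (B.1) into (A.5). The terms of order $\eta$ give $t_1=0$ and
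$$g_1=\sum_jh_j\Big\{\frac{e^{i\nu_jx}}{R(t+i\nu_j)}+\frac{e^{-i\nu_jx}}{R(t-i\nu_j)}\Big\}.$$
The terms of order $\eta^2$ show that $R'(t)t_2$ is the mean of $V_1g_1-\psi V_1$. That is,
$$t_2=b_l\sum_jh_j^2\Big\{\frac1{R(t+i\nu_j)}+\frac1{R(t-i\nu_j)}-2\operatorname{Re}\frac1{R(i\nu_j)}\Big\}.$$

Let $\vartheta\to0$. Then $h_j\to0$, so only terms with vanishing denominators survive. As nonzero even multiples of $i$ are not roots of $R$, these are
$$\frac{h_l^2}{R(i\omega_l-i\nu_l)}\to is_lb_0,\qquad\frac{h_j^2}{R(i\nu_j)}\to-is_jb_j.$$
Consequently
$$t_2\to b_l\Big(is_lb_0-2\sum_js_j\operatorname{Im}b_j\Big),$$
and by (B.3) this limit has real part $-1$.

Fix $\vartheta$ so small that $\operatorname{Re}t_2<0$ for every $l$, and then take $\eta$ small. These $N$ exponents and their complex conjugates give $K-1$ multipliers inside the unit circle. The multiplier near $e^{2\pi/\vartheta}$, which comes from the root $t=1$, stays outside it. ∎
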